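# Superlinear Convergence and a Rate Dichotomy for the Over-Relaxed, Non-Inertial Spectral Perry-Type Projection Method at Scalar Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated spectral Perry-type conjugate gradient projection method of Liu, Wu, Shao and Wu converges globally, but no rate is known for it. We ask whether its acceleration parameter does accelerate, and show that this parameter cancels the relaxation factor $\gamma$ of the projection step. Suppose that the hypotheses for global convergence hold, and that the Jacobian is Lipschitz near the solution and equals $\lambda I$ there, with $\lambda>0$. Let the method run without inertia, with unit initial step-length, with $5/4<\gamma<2$, and with safeguards that admit the value $\gamma\lambda$. Then every infinite run converges either Q-superlinearly, with R-order at least $(1+\sqrt5)/2$, or at the exact rate $k^{-1/2}$. Both cases occur, and neither the order nor the bound $5/4$ can be improved in general. For $C^2$ gradient mappings and a large enough Perry shift, the superlinear case holds from every initial point. With the usual tolerances, any positive inertia destroys Q-superlinear convergence on $E(x)=\lambda x$. A cost-free change of the update restores R-superlinear convergence on the whole class above.

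**AMS subject classifications:** 65H10, 65K05, 90C30

**Key words:** Unconstrained nonlinear equations, derivative-free projection method, superlinear convergence, inertial step.

## 1 Introduction

Large systems of nonlinear equations (SoNEs) with a monotone or generalized monotone mapping are often solved by the hyperplane projection technique of Solodov and Svaiter [15]. The resulting methods fall into two groups with different local theories.

The first group works with the Jacobian or a matrix approximation of it. Solodov and Svaiter [15] proved superlinear convergence for regularized Newton directions, and Zhou and Toh [20] obtained it under a local error bound. Xiao *et al.* [18] and Themelis and Patrinos [16] achieved fast convergence by accepting Newton or quasi-Newton steps in place of projections near a solution. Jiang and Mokhtari [6] gave explicit superlinear rates for a quasi-Newton extragradient method on strongly monotone problems.

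The second group stores only a few vectors. Zhang and Zhou [19] combined the projection technique with the Barzilai-Borwein step [1], and Cheng [2] combined it with a conjugate gradient (CG) direction. Linear rates for CG projection methods were proved by Liu and Feng [9] and Wu *et al.* [17], among others. Sabi'u *et al.* [14] introduced an optimal scaling of the Perry parameter [13], which Hamiss *et al.* [3] recently generalized. Ivanov *et al.* [4] brought in the modified Stanimirović-Miladinović (MSM) acceleration parameter [5], and Jiang and Huang [7] safeguarded it. To our knowledge, no method of this group has been proved to converge superlinearly, even on a special class of nonlinear problems.

Liu *et al.* [10] joined the optimal Perry parameter, the MSM parameter and an inertial step in the accelerated spectral Perry-type CG projection (ASPCGP) method, and proved its global convergence. Their MSM update is derived for a plain residual step, whereas the method takes a relaxed projection step. It is therefore natural to ask what this parameter actually estimates, and whether it yields any provable acceleration.

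We answer this question at solutions where the Jacobian is scalar, that is, equal to $\lambda I$ with $\lambda>0$, or nearly so. The class is special, but it contains three of the six test problems in [10]. On it, the plain Barzilai-Borwein iteration behaves like the classical secant method, whose order is $(1+\sqrt5)/2$ [12]. For general Jacobians, even that iteration need not be superlinear [8]. The difficulty here is that the trial point only supplies a hyperplane, whose normal becomes unstable as the trial point approaches the solution.

The results below assume the hypotheses for global convergence, a unit initial step-length, $5/4<\gamma<2$, and safeguards that admit $\gamma\lambda$.

- Without inertia, the MSM parameter estimates $\gamma\lambda$ rather than $\lambda$. If the Jacobian is within a small relative distance $\delta$ of $\lambda I$, the error ratios of a run are asymptotically all $O(\delta)$ or all $1-O(\delta)$ (Theorem 3.1).
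- Without inertia, and for a Lipschitz Jacobian that is scalar at the solution, every infinite run has either R-order at least $(1+\sqrt5)/2$ or the exact rate $k^{-1/2}$ (Theorem 3.2). Each of four conditions excludes the slow case (Theorem 3.3). Examples show that Theorems 3.1 and 3.2 are sharp.
- Inertia is known to worsen some linear rates [11]. With the tolerances used in [10], we show that any amount of it rules out Q-superlinear convergence on $E(x)=\lambda x$ (Proposition 4.3). A modified update is R-superlinear on the class of Theorem 3.2 from every initial point, with or without inertia (Theorem 4.1).

Section 2 recalls the method and derives the identity behind the cancellation. Section 3 proves the rates. Section 4 treats sharpness, inertia and the test problems, and Section 5 concludes.

## 2 Motivation and algorithm

We consider the problem

$$E(x)=0,\qquad E:\mathbb R^n\to\mathbb R^n. \tag{2.1}$$

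The norm is Euclidean, and $P_a=I-aa^\top/\|a\|^2$ for $a\ne0$. We write $a_k\asymp b_k$ if $a_k/b_k$ eventually lies between two positive constants. A sequence of errors has R-order at least $\tau>1$ if it is $O(q^{\tau^k})$ for some $q\in(0,1)$.

Put $E_k=E(y_k)$, $s_k=y_{k+1}-y_k$ and $p_k=E_{k+1}-E_k$. The numerator of the optimal Perry parameter contains the vector

$$(p+rs)-\frac{s^\top(p+rs)}{\|s\|^2}s=P_sp .$$

Hence the direction in [10, (2.13)-(2.15)] can be written as

$$d_k=-\frac{\zeta_k}{\Gamma_k}E_k+w_k,\qquad w_k=\beta_kP_{E_k}s_{k-1}, \tag{2.2}$$

where

$$\beta_k=\begin{cases}\dfrac{E_k^\top P_{s_{k-1}}p_{k-1}}{s_{k-1}^\top p_{k-1}+r\|s_{k-1}\|^2},&\text{if } s_{k-1}^\top p_{k-1}\ge0,\\[2ex] \varrho\,\|E_k\|/\|s_{k-1}\|,&\text{otherwise.}\end{cases} \tag{2.3}$$

We set $w_k=0$ if $k=0$ or $s_{k-1}=0$. Note that $w_k^\top E_k=0$.

**Algorithm 1** (ASPCGP method [10], with zero tolerance and unit initial step-length).

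**Step 0.** Choose $x_0=y_0$, constants $r,\sigma,\mu,\nu>0$, $\varrho\ge0$, $\rho\in(0,1)$, $\gamma\in(0,2)$, $\phi\in[0,1)$, $0<\Gamma_{\min}\le1\le\Gamma_{\max}$, and a summable sequence $\epsilon_k\ge0$. Set $\Gamma_0=\zeta_0=1$ and $k=0$.

**Step 1.** Compute $d_k$ from (2.2). Put $z_k=y_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

$$-E(y_k+td_k)^\top d_k\ge\sigma t\|d_k\|^2\min\{\mu,\nu\|E(y_k+td_k)\|\}. \tag{2.4}$$

**Step 2.** Put $g_k=E(z_k)/\|E(z_k)\|$, $\pi_k=g_k^\top(y_k-z_k)$ and $x_{k+1}=y_k-\gamma\pi_kg_k$.

**Step 3.** Put $y_{k+1}=x_{k+1}+\phi_{k+1}(x_{k+1}-x_k)$, where $\phi_{k+1}=\min\{\phi,\epsilon_{k+1}/\|x_{k+1}-x_k\|^2\}$, or $\phi_{k+1}=0$ if $x_{k+1}=x_k$.

**Step 4.** Compute

$$\widetilde\Gamma_{k+1}=-\frac{\Gamma_k\|p_k\|^2}{t_k\zeta_k\,p_k^\top E_k}. \tag{2.5}$$

Set $\Gamma_{k+1}=1$ if this number is undefined or at most $\Gamma_{\min}$, and $\Gamma_{k+1}=\min\{\widetilde\Gamma_{k+1},\Gamma_{\max}\}$ otherwise. Set $\zeta_{k+1}=1+t_k-t_k^2$, increase $k$ by one, and return to Step 1.

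A run stops if $E$ vanishes at $x_k$, $y_k$ or $z_k$. Otherwise it is called infinite, and then $\pi_k>0$ by (2.4).

**Remark 2.1.** In [10], $\zeta_k$ is defined through $t_k$, although it is needed to form $d_k$ before $t_k$ is known. We use the latest available step-length, and keep the same $\zeta_k$ in (2.2) and (2.5), as the derivation in [10] requires. Remark 3.2 covers another reading.

The next lemma shows where $\gamma$ enters the MSM parameter. We read $1/\widetilde\Gamma_{k+1}$ as zero if $p_k\neq0$ and $p_k^\top E_k=0$.

**Lemma 2.1.** *Let $\phi=0$ and $p_k\ne0$. Put $\alpha_k=t_k\zeta_k/\Gamma_k$ and $v_k=-p_k/\|s_k\|$. Then*

$$\frac{\gamma}{\widetilde\Gamma_{k+1}}=\frac{\alpha_kv_k^\top E_k}{\pi_k\|v_k\|^2},\qquad \alpha_kg_k^\top E_k=\pi_k+t_kg_k^\top w_k. \tag{2.6}$$

*Proof.* Since $s_k=-\gamma\pi_kg_k$, we have $p_k=-\gamma\pi_kv_k$. Substitution into (2.5) gives the first identity. The second follows from $y_k-z_k=\alpha_kE_k-t_kw_k$. □

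For $E(x)=\lambda x$ we have $v_k=\lambda g_k$ and $w_k=0$, so $\widetilde\Gamma_{k+1}=\gamma\lambda$. A unit trial step with $\zeta_{k+1}=1$ then covers the fraction $1/\gamma$ of the distance to the solution. For $\gamma>1$ this keeps the normal of the hyperplane stable, and the over-relaxed projection covers the whole distance.

## 3 Convergence analysis

**Assumption 3.1.** The mapping $E$ is locally Lipschitz, has a unique zero $x^*$, and satisfies $E(x)^\top(x-x^*)\ge0$ for all $x\in\mathbb R^n$.

**Remark 3.1.** By [10, Theorems 3.1 and 3.2], the sequences $\{x_k\},\{y_k\},\{z_k\}$ of every infinite run then converge to $x^*$. Convergence is stated there for globally Lipschitz $E$. However, the Lipschitz constant is used only for the pairs $y_{k-1},y_k$, whose boundedness is proved without it. Also, $\zeta_k$ and $\Gamma_k$ enter that proof only through $1\le\zeta_k\le5/4$ and $\Gamma_{\min}\le\Gamma_k\le\Gamma_{\max}$.

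We translate so that $x^*=0$, fix $\lambda>0$, and write

$$E(x)=\lambda\big(x+R(x)\big).$$

Let $\omega(t)$ be the Lipschitz constant of $R$ on the ball $\|x\|\le t$, and let $\delta=\lim_{t\downarrow0}\omega(t)$. If $E$ is $C^1$ near $x^*$, then $\delta=\|E'(x^*)/\lambda-I\|$. If $E'$ is Lipschitz near $x^*$ and $E'(x^*)=\lambda I$, then $\omega(t)=O(t)$.

**Assumption 3.2.** We have $\Gamma_{\min}<\gamma\lambda<\Gamma_{\max}$ and

$$\gamma>\bar\zeta:=\max_{i\ge0}\,(1+\rho^i-\rho^{2i}).$$

Here $\bar\zeta\le5/4$, with equality for $\rho=1/2$.

We use the notation

$$e_k=\|y_k\|,\qquad b_k=\lambda\zeta_k/\Gamma_k,\qquad h_k=t_kb_k,$$

$$\omega_k=\omega\big(K\max\{e_k,e_{k-1}\}\big),\qquad \eta_k=\omega_k+e_k,$$

where $e_{-1}=e_0$ and $K=1+5\lambda/(2\Gamma_{\min})+2\lambda^2/r$. The numbers $b_k$ lie between two positive constants. Since $g_k^\top y_k=\pi_k+g_k^\top z_k$, Step 2 and Assumption 3.1 give

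$$\|x_{k+1}\|^2=e_k^2-\gamma(2-\gamma)\pi_k^2-2\gamma\pi_k\,g_k^\top z_k,\qquad g_k^\top z_k\ge0. \tag{3.1}$$

In particular, $e_k$, $\omega_k$ and $\eta_k$ are non-increasing when $\phi=0$.

Up to and including Theorem 3.1, all constants depend only on $\lambda$, the parameters of Algorithm 1, and the number $\theta$ where it appears. They do not depend on $n$.

**Lemma 3.1.** *Suppose that Assumption 3.1 holds and $\eta_k$ is sufficiently small. Then:*

*(i) $w_k=O(\omega_ke_k)$ and $z_k=(1-h_k)y_k+O(\omega_ke_k)$.*

*(ii) A value $t\in(0,1]$ satisfies (2.4) if $tb_k<1-C\eta_k$, and violates it if $tb_k>1+C\eta_k$. Consequently, $\min\{\lambda/\Gamma_{\max},\rho/2\}\le h_k\le1+C\eta_k$.*

*(iii) If $h_k\le1-\theta$ for a fixed $\theta>0$, then*

$$g_k=\frac{y_k}{e_k}+O(\omega_k),\quad \pi_k=\big(h_k+O(\omega_k)\big)e_k,\quad x_{k+1}=(1-\gamma h_k)y_k+O(\omega_ke_k).$$

*(iv) If $\phi=0$, then*

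$$\frac{\gamma\lambda}{\widetilde\Gamma_{k+1}}-1=\frac{t_kg_k^\top w_k+O(\omega(e_k)e_k)}{\pi_k}=O\Big(\frac{\omega_ke_k}{\pi_k}\Big). \tag{3.2}$$

*Proof.* (i) We may assume $\omega_k\le1/2$. For $k\geq1$ we have $\|p_{k-1}-\lambda s_{k-1}\|\le\lambda\omega_k\|s_{k-1}\|$. Thus the first case of (2.3) applies, and $\|P_{s_{k-1}}p_{k-1}\|\le\lambda\omega_k\|s_{k-1}\|$. With $\|E_k\|\le2\lambda e_k$, this gives $\|w_k\|\le2\lambda^2\omega_ke_k/r$. Hence $d_k=-b_ky_k+O(\omega_ke_k)$, which proves (i).

(ii) By the choice of $K$, every trial point has norm at most $Ke_k$. Therefore

$$E(y_k+td_k)=\lambda(1-tb_k)y_k+O(\omega_ke_k). \tag{3.3}$$

The left side of (2.4) equals $\lambda b_k(1-tb_k)e_k^2+O(\omega_ke_k^2)$, while the right side is nonnegative and $O(e_k^3)$. This proves the first claim and the upper bound on $h_k$. If $t_k=1$, then $h_k\ge\lambda/\Gamma_{\max}$. Otherwise $t_k/\rho$ was rejected, so $h_k/\rho\ge1-C\eta_k\ge1/2$.

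(iii) Normalizing (3.3) at $t=t_k$ gives the formula for $g_k$. The other two follow from (i) and Step 2.

(iv) Both $y_k$ and $y_{k+1}$ lie in the ball of radius $e_k$, so $\|v_k-\lambda g_k\|\le\lambda\omega(e_k)$. The first identity in (2.6) then gives

$$\frac{\gamma\lambda}{\widetilde\Gamma_{k+1}}=\frac{\alpha_kg_k^\top E_k+O(\omega(e_k)e_k)}{\pi_k}.$$

The second identity in (2.6) and (i) complete the proof. □

Under Assumption 3.2, put $\theta_0=(1-\bar\zeta/\gamma)/2>0$. Since $\zeta_{k+1}\le\bar\zeta$, there is a constant $c_0>0$ such that

$$\Big|\frac{\gamma\lambda}{\widetilde\Gamma_{k+1}}-1\Big|\le c_0\quad\Longrightarrow\quad\Gamma_{k+1}=\widetilde\Gamma_{k+1}\ \text{ and }\ b_{k+1}\le1-\theta_0. \tag{3.4}$$

The next lemma shows that one trial point which stops well short of the solution determines the rest of the run.

**Lemma 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold and $\phi=0$. For each $\theta\in(0,\theta_0]$ there is $\bar\eta(\theta)>0$ with the following property. If $\eta_k\le\bar\eta(\theta)$ and $h_k\le1-\theta$ for some $k$, then for all $j\ge k+2$,*

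$$t_j=\zeta_j=1,\qquad \gamma h_j=1+O(\omega_j+\omega_{j-1}^2),\qquad e_{j+1}\le C(\omega_j+\omega_{j-1}^2)e_j. \tag{3.5}$$

*Proof.* By Lemma 3.1(ii) and (iii), $\pi_k/e_k$ is bounded away from zero and $g_k=E_k/\|E_k\|+O(\omega_k)$. Since $w_k^\top E_k=0$, we obtain $g_k^\top w_k=O(\omega_k^2e_k)$. As $\omega(e_k)\le\omega_{k+1}$, relation (3.2) yields

$$\gamma\lambda/\widetilde\Gamma_{k+1}=1+O(\omega_{k+1}+\omega_k^2). \tag{3.6}$$

For small $\bar\eta(\theta)$, (3.4) gives $\Gamma_{k+1}=\widetilde\Gamma_{k+1}$ and $b_{k+1}\le1-\theta_0$. Lemma 3.1(ii) then gives $t_{k+1}=1$ and $h_{k+1}\le1-\theta$.

Since $\eta_{k+1}\le\eta_k$, the argument repeats at every later index. For $j\ge k+2$ we have $t_{j-1}=t_j=1$, so $\zeta_j=1$ and $h_j=\lambda/\Gamma_j$. Now (3.6) and Lemma 3.1(iii) give (3.5). □

We call a run *locked* if Lemma 3.2 applies to it for some $\theta$ and $k$. Our first theorem requires no differentiability.

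**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold and $\phi=0$. There are constants $\delta_0,C>0$ such that, if $\delta\le\delta_0$, every infinite run satisfies*

$$\limsup_{k\to\infty}\frac{e_{k+1}}{e_k}\le C\delta\qquad\text{or}\qquad\liminf_{k\to\infty}\frac{e_{k+1}}{e_k}\ge1-C\delta.$$

*If $\lambda\rho^i\ne1$ for all integers $i\ge0$, the first alternative holds for all $x_0$ sufficiently close to $x^*$.*

*Proof.* By Remark 3.1, both $\omega_k$ and $\eta_k$ tend to $\delta$. Take $\delta_0<\min\{1,\bar\eta(\theta_0)\}$. If $h_k\le1-\theta_0$ for infinitely many $k$, then (3.5) gives the first alternative.

Otherwise, $b_{k+1}\ge h_{k+1}>1-\theta_0$ for all large $k$. By (3.4), the left side of (3.2) then exceeds $c_0$ in absolute value. Hence

$$\pi_k=O(\omega_ke_k). \tag{3.7}$$

Since $e_{k+1}\ge e_k-\gamma\pi_k$, the second alternative follows.

For the last claim, choose $\theta\in(0,\theta_0]$ with $|\lambda\rho^i-1|\ge\theta$ for all $i$. For small $\delta_0$ and $e_0$, we have $\eta_0\le\bar\eta(\theta)$, and Lemma 3.1(ii) gives $h_0=\lambda t_0<1+\theta$. Thus $h_0\le1-\theta$, and Lemma 3.2 applies with $k=0$. □

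At a scalar Jacobian, both alternatives can be made precise. From now on, constants may also depend on $E$.

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold, $\phi=0$, and $\omega(t)=O(t)$. Then every infinite run satisfies exactly one of the following statements.*

*(F) For all large $k$, we have $t_k=1$ and*

$$e_{k+1}\le Ce_k(e_{k-1}+e_{k-2}^2). \tag{3.8}$$

*Moreover, $\Gamma_k\to\gamma\lambda$, and the run converges Q-superlinearly with R-order at least $(1+\sqrt5)/2$.*

*(S) $e_k\asymp k^{-1/2}$.*

*Proof.* The two statements exclude each other. We divide the rest of the proof into three parts.

**Part I.** A locked run satisfies (F). Indeed, $\omega_k=O(e_{k-1})$, so (3.5) gives all the claims except the R-order.

Let $\tau=(1+\sqrt5)/2$, take $C\ge1$ in (3.8), and put $a_k=2Ce_k$. Then

$$a_{k+1}\le\tfrac12a_k(a_{k-1}+a_{k-2}^2).$$

Choose $q\in(0,1)$ such that $a_k\le q^{\tau^k}$ at three consecutive large indices. Since $\tau<2$ and $\tau^2=\tau+1$, this bound extends to all later indices by induction.

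**Part II.** We show that a run which is not locked satisfies

$$h_k\to1,\quad \frac{e_{k+1}}{e_k}\to1,\quad \pi_k\asymp e_k^2,\quad \|z_k\|=O(e_k^2),\quad g_k^\top y_k=O(e_k^2). \tag{3.9}$$

As $\eta_k\to0$ and Lemma 3.2 applies for no $\theta$, we have $\liminf h_k\ge1$. Lemma 3.1(ii) then gives $h_k\to1$. Hence (3.7) holds, so $e_{k+1}/e_k\to1$, $\omega_k=O(e_k)$ and $\pi_k=O(e_k^2)$. Lemma 3.1(i) becomes

$$z_k=(1-h_k)y_k+O(e_k^2). \tag{3.10}$$

In particular, $\|z_k\|=o(e_k)$. For large $k$, the line search (2.4) gives

$$\pi_k\ge\sigma\nu\|y_k-z_k\|^2\ge\tfrac12\sigma\nu e_k^2,$$

so $\pi_k\asymp e_k^2$.

Next, $E(z_k)=\lambda z_k+O(\|z_k\|^2)$ implies

$$g_k=z_k/\|z_k\|+O(\|z_k\|). \tag{3.11}$$

We also have $g_k^\top y_k=\pi_k+g_k^\top z_k=o(e_k)$, and $|1-h_k|e_k\le\|z_k\|+O(e_k^2)$ by (3.10). Taking the inner product of (3.10) with $g_k$, we obtain

$$(1+o(1))\|z_k\|=(1-h_k)g_k^\top y_k+O(e_k^2)=o(\|z_k\|)+O(e_k^2).$$

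Thus $\|z_k\|=O(e_k^2)$, and then $g_k^\top y_k=O(e_k^2)$.

**Part III.** For a run that is not locked, (3.1) and (3.9) give $e_k^2-e_{k+1}^2\asymp e_k^4$. Therefore $e_{k+1}^{-2}-e_k^{-2}\asymp1$, and summation proves (S). □

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, an infinite run satisfies (F) in each of the following cases.*

*(a) $\omega(t)=o(t)$, and $x_0$ is arbitrary.*

*(b) $E$ is $C^2$ with a symmetric Jacobian near $x^*$, $2\lambda^2<\lambda+r$, and $x_0$ is arbitrary.*

*(c) $x_0-x^*$ lies in a one-dimensional subspace $\ell$ with $E(x^*+\ell)\subset\ell$.*

*(d) $\lambda\rho^i\ne1$ for all integers $i\ge0$, and $x_0$ is sufficiently close to $x^*$.*

*Proof.* In case (d), the run is locked by the proof of Theorem 3.1. In the other cases, suppose that the run is not locked, so that (3.7) and (3.9) hold.

In case (a), (3.7) gives $\pi_k=o(e_k^2)$, contrary to (3.9). In case (c), all iterates and directions lie in $\ell$. Hence $|g_k^\top y_k|=e_k$, again contrary to (3.9).

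Consider case (b). We omit the index $k$ on $y,z,g,e,\pi,h,t$, and put

$$A=R'(y),\qquad a=P_yR(y),\qquad u=g_{k-1},\qquad \kappa=\frac{2\lambda^2}{\lambda+r}<1.$$

The matrix $A$ is symmetric and $O(e)$. Since $R(0)=0$ and $R'(0)=0$, Taylor's formula gives $Ay=2R(y)+o(e^2)$.

By (3.9), the steps $s_{k-1},s_k$ are $O(e^2)$, and so are $g^\top y$ and $u^\top y$. Consequently,

$$p_j=\lambda\big(I+A+O(e^2)\big)s_j\quad(j=k-1,k),$$

$$g^\top R(y)=g^\top a+O(e^3),\qquad u^\top R(y)=u^\top a+O(e^3).$$

We also have $s_{k-1}=-\|s_{k-1}\|u$, $P_uE_k=\lambda y+O(e^2)$ and $P_{E_k}u=u+O(e)$. Therefore (2.2) and (2.3) give

$$w_k=\frac{\lambda^2y^\top Au+O(e^3)}{\lambda+r+O(e)}\big(u+O(e)\big)=\kappa(u^\top a)u+o(e^2).$$

Apply $P_y$ to the identity $z=(1-h)y-hR(y)+tw_k$. By (3.9) and (3.11), $P_yz=z+O(e^3)$. Hence

$$z=-Na+o(e^2),\qquad N=I-t\kappa uu^\top.$$

Since $(1-\kappa)I\preceq N\preceq I$, it follows from (3.11) that

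$$g^\top a=-\|z\|\,g^\top N^{-1}g+o(e^2)\le-\|z\|+o(e^2). \tag{3.12}$$

Now $v_k=\lambda(g+Ag+O(e^2))$. Using $g^\top y\le\pi+\|z\|$ and (3.12), we get

$$\lambda^{-2}v_k^\top E_k=g^\top y+3g^\top a+o(e^2)\le\pi+o(e^2).$$

As $\pi\asymp e^2$ and $\lambda\alpha_k=h\to1$, the first identity in (2.6) gives

$$\gamma\lambda/\widetilde\Gamma_{k+1}\le1+o(1). \tag{3.13}$$

Finally, $E_k\to0$, so $\|E_{k+1}\|<\|E_k\|$ for infinitely many $k$. At these indices $p_k^\top E_k<0$, and thus $\widetilde\Gamma_{k+1}>0$. By (3.13) and Assumption 3.2, $\Gamma_{k+1}\ge\gamma\lambda-o(1)$ along them. Then $h_{k+1}\le\bar\zeta/\gamma+o(1)$, which contradicts $h_k\to1$. □

**Remark 3.2.** One could instead read [10] as using $\zeta_{k+1}$ in (2.5). This multiplies $\widetilde\Gamma_{k+1}$ by $\zeta_k/\zeta_{k+1}$, which equals one after two unit steps. The proofs above then apply, with $j\ge k+3$ in Lemma 3.2, provided that $\gamma>\bar\zeta^2$ and $[\gamma\lambda/\bar\zeta,\gamma\lambda\bar\zeta]\subset(\Gamma_{\min},\Gamma_{\max})$. We keep the convention of Remark 2.1 below.

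## 4 Examples and applications

All examples in this section are analytic. Where convenient, we identify $\mathbb R^2$ with $\mathbb C$, so that $a^\top b=\operatorname{Re}(\bar ab)$.

### 4.1 Sharpness of the rates

**Proposition 4.1.** *Let $\phi=0$.*

*(i) Under the hypotheses of Theorem 3.2, let $n=1$ and let $E$ be $C^2$ with $E''(0)\ne0$. Then every infinite run has order exactly $(1+\sqrt5)/2$.*

*(ii) Let Assumption 3.2 hold and $E(x)=\lambda(1+\mathrm i\delta)x$ on $\mathbb C$. For all small $\delta>0$, every infinite run satisfies*

$$\liminf_{k\to\infty}\frac{e_{k+1}}{e_k}\ge\frac{2-\gamma}{2(\gamma-1)}\,\delta .$$

*(iii) Let $\rho=1/2$, $1\le\gamma<5/4$ and $E(x)=\lambda x$, where $1<\lambda<2$, $\gamma\lambda\ne2$ and $\gamma\lambda<\Gamma_{\max}$. For all small $x_0\ne0$, the run is infinite and $y_{k+1}=\frac38y_k$ for $k\ge1$.*

*Proof.* (i) Theorem 3.3(c) applies. In one dimension $s_k=-\gamma\alpha_kE_k$, so $\widetilde\Gamma_{k+1}=\gamma p_k/s_k$. For large $k$, the iteration is therefore

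$$y_{k+1}=y_k-\frac{s_{k-1}}{p_{k-1}}E_k.$$

This is the secant method, for which $e_{k+1}/(e_ke_{k-1})\to|E''(0)|/(2\lambda)>0$ and the order is $(1+\sqrt5)/2$ [12].

(ii) In the second alternative of Theorem 3.1 the claim is clear. In the first, (3.5) gives $t_k=1$ and $h_k=1/\gamma+O(\delta)$ for large $k$.

Here $P_{s_{k-1}}p_{k-1}=\mathrm i\lambda\delta s_{k-1}$. If $\psi_k$ is the angle between $E_k$ and $s_{k-1}$, then

$$w_k=-\mathrm i\delta c_kE_k,\qquad c_k=\frac{\lambda\sin^2\psi_k}{\lambda+r}\in[0,1].$$

It follows that

$$\frac{E(z_k)}{\lambda y_k}=1-h_k-\mathrm i\delta(2h_k-1+\lambda c_k)+O(\delta^2).$$

Step 2 preserves the component of $y_k$ orthogonal to $g_k$. Hence

$$\frac{e_{k+1}}{e_k}\ge\frac{\|P_{g_k}y_k\|}{e_k}\ge\frac{2-\gamma}{\gamma-1}\delta-O(\delta^2).$$

(iii) Here $\omega\equiv0$. Lemma 3.1 gives $t_0=1/2$, $y_1=(1-\gamma\lambda/2)y_0\ne0$, and $\Gamma_k=\gamma\lambda$ for $k\ge1$. If $t_{k-1}=1/2$, then $\zeta_k=5/4$ and $b_k=5/(4\gamma)\in(1,5/4]$. Thus $t_k=1/2$ again, and $\gamma h_k=5/8$. □

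Part (ii) shows that the factor $O(\delta)$ in Theorem 3.1 has the right order, and that superlinear convergence can fail for Jacobians arbitrarily close to $\lambda I$. Part (iii) shows that the threshold $5/4$ is caused by the factor $\zeta_k$.

The slow alternative also occurs, and it can do so from a whole punctured neighborhood of the solution.

**Proposition 4.2.** *Let $\phi=0$, $\gamma=1.4$, $r=2$, $\sigma=1$, $\nu=0.3$, $\Gamma_{\min}=0.6$ and $\Gamma_{\max}>1.4$. On $\mathbb C$, let*

$$E(x)=G(|x|)\,x,\qquad G(t)=\frac1{1+15t^2}+3\mathrm it.$$

*The hypotheses of Theorem 3.2 hold with $\lambda=1$, and every sufficiently small $x_0\ne0$ generates an infinite run satisfying (S).*

*Proof.* The hypotheses are immediate, since $E(x)^\top x=|x|^2/(1+15|x|^2)$. As $w_k\perp E_k$, we can write $w_k=\mathrm ic_ke_kE_k$ with $c_k$ real. We show by induction that $\Gamma_k=\zeta_k=t_k=1$, with $c_0=0$ and $c_k=-1+O(e_k)$ for $k\ge1$.

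Suppose that $\Gamma_k=\zeta_k=1$ and that $c=c_k$ lies in a small fixed neighborhood of $\{0,-1\}$. All estimates below are uniform in such $c$. By rotational symmetry, assume $y_k=e>0$. The unit trial point is

$$z=e\big[1-G(e)(1-\mathrm ice)\big]=e^2\big[-\mathrm i(3-c)+(15-3c)e+O(e^2)\big].$$

Put $m=(15-3c)/(3-c)$. Since $G(|z|)=1+O(e^2)$, the quantities of Step 2 at this point are

$$g=-\mathrm i+me+O(e^2),\qquad g^\top y_k=me^2+O(e^3),\qquad \pi=(m-3+c)e^2+O(e^3).$$

The pair $(m,\,m-3+c)$ equals $(5,2)$ at $c=0$ and $(9/2,1/2)$ at $c=-1$. In both cases $\pi>0.3|d_k|^2$ for small $e$, so $t_k=1$.

By (3.1), $e_{k+1}=e+O(e^3)$. As $|s_k|\asymp e^2$, we obtain

$$p_k=\big(1+3\mathrm ie+O(e^2)\big)s_k,\qquad p_k^\top E_k=s_k^\top y_k+O(e^5).$$

Hence

$$\widetilde\Gamma_{k+1}=\gamma\,\frac{m-3+c}{m}+O(e).$$

The leading term is $0.56$ at $c=0$ and $7/45$ at $c=-1$. Both values are below $\Gamma_{\min}$, so $\Gamma_{k+1}=1$.

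Finally, $s_k=|s_k|(\mathrm i+O(e))$, $P_{s_k}p_k=-3e|s_k|(1+O(e))$ and $E_{k+1}=e(1+O(e))$. With $r=2$, formula (2.3) gives $w_{k+1}=-\mathrm ie^2(1+O(e))$. Thus $c_{k+1}=-1+O(e_{k+1})$, which closes the induction. The run is infinite and $e_{k+1}/e_k\to1$, so Theorem 3.2 gives (S). □

### 4.2 The inertial step

When $\phi>0$, the vector $p_k$ in (2.5) also contains the effect of the inertial displacement. This spoils the cancellation, however small $\phi$ is.

**Proposition 4.3.** *Let $E(x)=\lambda x$, let Assumption 3.2 hold, and let $\phi>0$. Suppose that $\liminf\epsilon_k^{1/k}>0$, as for the choice $\epsilon_k=1/k^2$ in [10]. Then in an infinite run neither $\{x_k\}$ nor $\{y_k\}$ converges Q-superlinearly.*

*Proof.* All iterates lie on a line through the origin, so we treat them as real numbers. Write $x_{k+1}=a_ky_k$ and $y_{k+1}=q_ky_k$. Then $a_k=1-\gamma h_k$, and $0<|a_k|\le1$ by (3.1).

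Suppose that one of the two sequences is Q-superlinear. Then $|x_{k+1}-x_k|$ decays faster than every geometric sequence. Hence, for large $k$,

$$y_{k+1}=(1+\phi)x_{k+1}-\phi x_k. \tag{4.1}$$

If $\{x_k\}$ is Q-superlinear, then $y_{k+1}=-\phi x_k(1+o(1))$. So $q_k\to0$ in either case. Dividing (4.1) by $y_{k-1}$ gives

$$\phi a_{k-1}=q_{k-1}\big((1+\phi)a_k-q_k\big).$$

This shows first that $a_k\to0$, and then that $a_k=o(q_k)$.

By (2.5), $\lambda/\widetilde\Gamma_{k+1}=h_k/(1-q_k)\to1/\gamma$. From (3.4) and Lemma 3.1(ii), we eventually have $\Gamma_k=\widetilde\Gamma_k$ and $t_k=\zeta_k=1$. Therefore

$$a_{k+1}=\frac{a_k-q_k}{1-q_k}=-q_k(1+o(1)).$$

Thus $a_k=o(a_{k+1})$, which is impossible for a sequence of nonzero numbers tending to zero. □

Both this defect and the slow alternative disappear if the factor $\gamma$ is inserted explicitly. Replace (2.5) by

$$\widetilde\Gamma_{k+1}=\gamma\,\frac{\|E(x_{k+1})-E(y_k)\|}{\|x_{k+1}-y_k\|}. \tag{4.2}$$

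The quotient is the usual local Lipschitz estimate. It costs no extra evaluation, because $E(x_{k+1})$ is already computed for the stopping test.

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold and $\omega(t)=O(t)$. Let Algorithm 1 use (4.2), with any $\phi\in[0,1)$ and any $x_0$. In every infinite run, $\{x_k\}$ has R-order at least $1.3247\ldots$, the real root of $\tau^3=\tau+1$. If $\phi=0$, it is Q-superlinear with R-order at least $(1+\sqrt5)/2$.*

*Proof.* The run converges by Remark 3.1, and Lemma 3.1(i)-(iii) does not depend on how $\widetilde\Gamma_k$ is computed. Since $\|x_{k+1}\|\le e_k$, formula (4.2) gives $\widetilde\Gamma_{k+1}=\gamma\lambda(1+O(e_k))$.

By (3.4) and Lemma 3.1(ii), eventually $t_k=\zeta_k=1$ and $\gamma h_k=1+O(e_{k-1})$. Lemma 3.1(iii) yields

$$\|x_{k+1}\|\le Ce_k\max\{e_k,e_{k-1}\}.$$

For $\phi=0$ this implies (3.8), and the last claim follows.

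In general, put $a_k=\sup_{j\ge k}\|x_j\|$. Step 3 gives $e_k\le3a_{k-1}$, so $a_{k+1}\le9Ca_{k-1}a_{k-2}$ for large $k$. Choose $q\in(0,1)$ with $9Ca_k\le q^{\tau^k}$ at three consecutive large indices. Since $\tau^3=\tau+1$, this bound persists by induction. □

### 4.3 Application to the test problems

Experiment I of [10] uses a unit initial step-length, $\gamma=1.4$, $\rho=0.5$, $r=2$, $\Gamma_{\min}=10^{-3}$, $\Gamma_{\max}=10^3$ and $\phi=10^{-3}$.

**Corollary 4.1.** *Take these parameters, but with $\phi=0$, and let $n$ be arbitrary. Algorithm 1 terminates or satisfies (F) in the following cases.*

*(i) Problems 2 and 6 of [10], with components $\exp(x_i)-1$ and $2x_i-\sin x_i$, from every initial point.*

*(ii) Problem 1 of [10], with components $x_i-\sin(|x_i|-1)$, from every initial point that has equal components or is close enough to the solution. With $r\ge6$ instead of $r=2$, this holds from every initial point.*

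*Proof.* Each mapping is separable, strictly monotone, locally Lipschitz, and smooth near its zero. In (i), the Jacobian at the zero is $I$, so Theorem 3.3(b) applies.

In (ii), all components of the zero equal a number $\xi\in(-1,0)$. The Jacobian there is $\lambda I$ with $\lambda=1+\cos(\xi+1)\in(1,2)$. The three claims follow from Theorem 3.3(c), (d) and (b), respectively. □

## 5 Conclusions

At scalar Jacobians, the MSM parameter of the ASPCGP method gives a provable acceleration, because it absorbs the relaxation factor. Without inertia and under Assumptions 3.1 and 3.2, a Lipschitz Jacobian that is scalar at the solution allows only two kinds of infinite run: R-order at least $(1+\sqrt5)/2$, or the rate $k^{-1/2}$. The inertial step interferes with this mechanism, and the update (4.2) makes the two compatible.

The analysis is limited to Jacobians at or near a multiple of the identity, and Proposition 4.1(ii) shows that superlinear convergence does not extend to all others. We have not determined whether the condition $2\lambda^2<\lambda+r$ in Theorem 3.3(b) can be removed, nor the exact rate of the unmodified method when $\phi>0$.
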